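# Counting is Enough: A Short Proof of Convergence for Federated Co-Training

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated co-training (FedCT), $m$ clients repeatedly vote on the labels of a public dataset $U$ and train on the outcome. The main theorem of Abourayya et al. says that if training accuracy is at least $1-c/t$ in round $t$, then the labels stay fixed after a round $t_0$, except with probability $|U|(4c)^{m/2}\zeta(m/2,t_0+1)$. We prove this with a single union bound, with the same constant and for every $t_0\ge 2c$. The same count gives a smaller bound that is asymptotically optimal. We also examine the accompanying sensitivity bound. It does not follow from stability alone, and we give a self-contained proof in the binomial model used to derive it.

## 1 Introduction

*Why does a repeated majority vote stop changing?* In FedCT (Abourayya et al. 2025a), clients share only their predicted labels on public data, and the majority labels become part of every local training set. If each local learner converges on a fixed training set, convergence of the protocol comes down to this question.

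Abourayya et al. answer it in their Proposition 1. They write the probability of a label change as a binomial tail and apply the Chernoff bound in relative-entropy form. They then simplify the exponent and sum over rounds using the Riemann zeta function and generalized harmonic numbers.

We obtain their bound directly. A label changes only if at least half of the clients reject it. There are at most $2^m$ such groups, and each rejects it with probability at most $(c/t)^{m/2}$. Summing over examples and rounds gives exactly the claimed expression.

This paper contributes:

- (i) a proof of the convergence theorem by one union bound (Prop. 1), and a shorter one still when accuracy means the fraction of examples actually fitted (Prop. 2);
- (ii) the optimal rate and leading constant, from the same count (Cor. 1);
- (iii) as a separate matter, a counterexample to the sensitivity bound as stated and a proof of its binomial version (Sec. 4).

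## 2 Related Work

**Convergence of label sharing:** The closest work is Abourayya et al. (2025a). The protocol and the theorem are theirs, as is the idea of summing the probability of a change over examples and rounds. Theirs is the only earlier proof we know. Abourayya et al. (2025b) invoke the theorem in analyzing a personalized variant. Achanta and Reed (2026) bound the error of a single vote using Hoeffding's inequality. Their bound, $\exp(-2m(a-1/2)^2)$ at accuracy $a$, never falls below $e^{-m/2}$, so it cannot be summed over rounds.

**Counting bounds for majorities:** The counting step we use is classical. It appears in error reduction for randomized algorithms (Sipser 2013, Lemma 10.5) and, with subsets of a fixed size, in Cormen et al. (2009, Theorem C.2). Replacing independence by bounds on joint failure probabilities follows Panconesi and Srinivasan (1997); see also Impagliazzo and Kabanets (2010). Our observation is that this count alone gives the whole convergence theorem.

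**Binomial quantiles:** The quantile inequality behind the sensitivity bound is due to Short (2023). Our proof of it uses the single-crossing comparison of Zubkov and Serov (2012), who build on Alfers and Dinges (1984). We replace their derivative computations for monotonicity by an integral formula for relative entropy, which also appears in Harremoës (2016, Lemma 1).

## 3 Federated Co-Training

**Preliminaries:** There are $m$ clients with finite private datasets $D^1,\dots,D^m$, and a finite public set $U$. In round $t$, client $i$ trains a classifier $h^i_t$ on $D^i$ together with $U$ labeled by $L_{t-1}$. The first round uses $D^i$ alone. The server then sets $L_t(u)$ to a most frequent label among $h^1_t(u),\dots,h^m_t(u)$. The number of classes and the tie-breaking rule are arbitrary. Rounds without communication leave the labels unchanged and only remove terms from the sums below.

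As in the original analysis, convergence from round $t_0$ means that $L_t=L_{t-1}$ for all $t>t_0$. Its failure probability is
$$\delta(t_0)=\mathbb P\big(L_t\ne L_{t-1}\text{ for some }t>t_0\big).$$
By definition, the Hurwitz zeta function satisfies $\zeta(x,t_0+1)=\sum_{t>t_0}t^{-x}$ for $x>1$.

**The Accuracy Assumption:** Say that client $i$ *dissents* on $u$ in round $t$ if $h^i_t(u)\ne L_{t-1}(u)$. Abourayya et al. model the number of clients that reproduce a label as binomial, with the training accuracy $a_t$ as success probability. We use the same model, allowing the clients to differ:

> **(A)** For each $t$ and $u$, the clients dissent independently, each with probability at most $1-a_t$.

Independence across clients is not written in their statement, but it is used in the first step of their proof. Nothing is assumed about dependence across examples or rounds.

**Convergence Analysis:** The original statement asserts that a suitable $t_0$ exists. We prove it for every $t_0\ge2c$.

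**Proposition 1** (Abourayya et al. 2025a). *Let $m\ge3$ and $c>0$, and assume (A) with $a_t\ge1-c/t$. For every integer $t_0\ge2c$, we have $a_t\ge1/2$ for all $t\ge t_0$, and*
$$\delta(t_0)\le|U|\,(4c)^{m/2}\,\zeta\!\left(\tfrac m2,\,t_0+1\right).$$

*Proof.* For $t\ge t_0$ we have $c/t\le1/2$, so $a_t\ge1/2$. If $L_t(u)\ne L_{t-1}(u)$, then some set $S$ of at least $m/2$ clients dissents on $u$, since otherwise the old label has a strict majority. There are at most $2^m$ such sets. All members of a given one dissent with probability at most $(c/t)^{|S|}\le(c/t)^{m/2}$. A union bound over $t$, $u$ and $S$ gives
$$\delta(t_0)\le\sum_{t>t_0}|U|\,2^m\left(\frac ct\right)^{m/2}=|U|\,(4c)^{m/2}\,\zeta\!\left(\tfrac m2,\,t_0+1\right).\qquad\square$$

For $m\ge3$ the bound is the tail of a convergent series, so the labels eventually stabilize with probability one. The proof uses (A) only to bound the probability that all of $S$ dissent. By taking expectations, it therefore also applies when (A) holds conditionally on the data and the earlier rounds.

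One can instead read training accuracy literally, as the fraction of the training set that a model fits. The theorem then needs no independence.

**Proposition 2.** *Suppose that each local training set, including $U$, has at most $N$ examples, and that each $h^i_t$ fits at least a fraction $1-c/t$ of its training set. Then $\delta(t_0)=0$ for every integer $t_0\ge cN$.*

*Proof.* For $t>t_0$, each client makes at most $cN/t<1$ training errors, hence none. So nobody dissents. $\square$

Taking $t_0=\lceil c\max\{N,2\}\rceil$ gives the original statement under this reading as well.

**Sharpness:** Counting only the smallest dissenting sets improves Proposition 1.

**Corollary 1.** *Under the assumptions of Proposition 1, with $k=\lceil m/2\rceil$,*
$$\delta(t_0)\le|U|\binom mk c^k\,\zeta(k,t_0+1)\le\frac{|U|\binom mk c^k}{(k-1)\,t_0^{k-1}}.$$

*Proof.* Every set of at least $m/2$ clients contains a set of exactly $k$, so the union bound need only run over these $\binom mk$ sets. For the second inequality, use $\sum_{t>t_0}t^{-k}\le\int_{t_0}^\infty x^{-k}\,dx$. $\square$

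For example, take $m=5$, $c=1$, $|U|=10^4$ and $t_0=1000$. The bound of Proposition 1 exceeds $6$, while Corollary 1 gives $0.05$. App. A shows that the corollary is asymptotically attained and that independence cannot simply be deleted from (A).

## 4 Sensitivity of FedCT

This section is independent of the convergence theorem. Proposition 2 of Abourayya et al. (2025a) concerns learners $\mathcal A$ that are *on-average-replace-one stable* with rate $\epsilon$. This means that, for every data distribution,
$$\mathbb E\big[\ell(\mathcal A(T^{(i)}),e_i)-\ell(\mathcal A(T),e_i)\big]\le\epsilon(N).$$
Here $T=(e_1,\dots,e_N)$ is an iid sample, $i$ is uniform, $T^{(i)}$ has $e_i$ replaced by a fresh example, and $\ell$ dominates the 0–1 loss.

Put $n=|U|$, $p=\epsilon(n)$ and $z=\Phi^{-1}(1-\delta)$, where $\Phi$ is the standard normal distribution function. The claim is that, with probability $1-\delta$, replacing one training example changes at most
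$$K=\left\lceil np+z\sqrt{np(1-p)}+z^2/3\right\rceil\tag{1}$$
predictions on $U$.

**A Counterexample:** Take labels in $\{0,1\}$ and the 0–1 loss. Let $\mathcal A$ output the constant classifier equal to the parity of its training labels. If $\rho=\mathbb E(-1)^y$ for a random label $y$, then $j$ independent labels have odd sum with probability $(1-\rho^j)/2$.

Now $\mathcal A(T)$ errs on $e_i$ exactly when the other $N-1$ labels have odd sum. Likewise, $\mathcal A(T^{(i)})$ errs on $e_i$ exactly when all $N+1$ labels have odd sum. The expected difference in loss is therefore
$$\tfrac12\rho^{N-1}(1-\rho^2)\le|\rho|^{N-1}(1-|\rho|)\le\frac{1-|\rho|}N\sum_{j=0}^{N-1}|\rho|^j\le\frac1N.$$
So $\mathcal A$ is stable with rate $1/N$, and $K\le\lceil1+|z|+z^2/3\rceil$ for every $n$.

However, flipping one private label changes all $n$ predictions. With uniform labels, even a random replacement does so with probability $1/2$. The claim thus fails for $\delta<1/2$ and large $n$. Measuring the change by the Frobenius norm of one-hot predictions, or by its square, does not help, since these equal $\sqrt{2n}$ and $2n$.

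**The Binomial Version:** The original proof treats the changes in the $n$ predictions as independent Bernoulli trials. With this added assumption, the bound holds for a given replacement.

**Proposition 3** (Short 2023). *Let $X\sim\mathrm{Bin}(n,p)$ and $\delta\in(0,1)$, and define $K$ by (1). Then $\mathbb P(X>K)\le\delta$.*

App. B gives a self-contained proof.

## 5 Discussion and Conclusion

Each factor in the convergence bound has a direct meaning: $|U|$ counts examples, $2^m$ counts groups of clients, and $c^{m/2}\zeta(m/2,t_0+1)$ bounds the total probability of a group's dissent over the remaining rounds. No concentration inequality is needed.

As in the original theorem, the conclusion is that the labels stabilize, which does not imply that they are correct. The sensitivity bound is more delicate, because it needs control of the dependence between predictions that on-average stability does not supply. Finding natural learners that provide such control is a worthwhile next step.

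## Supplementary Material

### A Sharpness of the Convergence Bound

**Corollary 1 is asymptotically attained.** Fix $m$, $c$ and a nonempty $U$. Take two classes and break ties against the old label. For $t>c$, let each client flip each label with probability $c/t$, with all flips independent.

A label changes exactly when at least $k$ clients flip it. These events are independent over pairs $(t,u)$ and have probability
$$\pi_t=\binom mk(c/t)^k\,\big(1+O(1/t)\big).$$
With $\Lambda=|U|\sum_{t>t_0}\pi_t$, it follows that $1-e^{-\Lambda}\le\delta(t_0)\le\Lambda$. As $t_0\to\infty$ we have $\Lambda\to0$, so the ratio of $\delta(t_0)$ to either bound in Corollary 1 tends to $1$.

**Independence cannot be deleted from (A).** In each round $t>c$, toss one fresh coin with heads probability $c/t$, and on heads let every client flip every label. Each client still dissents with probability $c/t$. Since $\sum_t c/t=\infty$, the second Borel–Cantelli lemma shows that the consensus almost surely changes infinitely often.

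### B Proof of Proposition 3

The claim is immediate if $p\in\{0,1\}$ or $K\ge n$, so assume otherwise. Put $\sigma=\sqrt{np(1-p)}$. Since $\sigma z+z^2/3\ge-3\sigma^2/4>-np$, we have $K\ge1$. Hence $\alpha=K/n$ lies in $(0,1)$.

For $x\in(0,1)$, let
$$H(x)=\alpha\ln\frac\alpha x+(1-\alpha)\ln\frac{1-\alpha}{1-x}.$$
Taylor's formula in the variable $\alpha$ about $x$ gives $2H(x)=(x-\alpha)^2I(x)$, where
$$I(x)=\int_0^1\frac{2(1-s)}{y(1-y)}\,ds,\qquad y=(1-s)x+s\alpha.$$
Define the smooth function $g(x)=(x-\alpha)\sqrt{nI(x)}$, so that $g^2=2nH$.

**Step 1: $\mathbb P(X>K)\le\Phi(g(p))$.** Let $F(x)=\mathbb P(\mathrm{Bin}(n,x)>K)$ and $G(x)=\Phi(g(x))$. Both tend to $0$ as $x\to0$ and to $1$ as $x\to1$.

From $gg'=nH'=n(x-\alpha)/(x(1-x))$ we get $g'=\sqrt{n/I(x)}\,/(x(1-x))$, which holds at $x=\alpha$ by continuity. Up to positive constant factors,
$$F'(x)\propto x^K(1-x)^{n-K-1},\qquad G'(x)\propto e^{-nH(x)}g'(x)\propto\frac{x^{K-1}(1-x)^{n-K-1}}{\sqrt{I(x)}}.$$
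Consequently,
$$\left(\frac{F'(x)}{G'(x)}\right)^2\propto x^2I(x)=\int_0^12(1-s)\cdot x\cdot\frac xy\cdot\frac1{1-y}\,ds.$$
Each of $x$, $x/y$ and $1/(1-y)$ is positive and nondecreasing in $x$. So $F'-G'$ can change sign only from negative to positive. Since $F-G$ vanishes at both ends, $F\le G$.

**Step 2: $-g(p)\ge z$.** Put $d=K-np$, so that $d\ge\sigma z+z^2/3$. Then $-g(p)=d\sqrt J$, where
$$J=\int_0^1\frac{2(1-s)}{ny(1-y)}\,ds,\qquad y=p+\frac{sd}n.$$
The map $y\mapsto y(1-y)$ is 1-Lipschitz on $[0,1]$, so $|ny(1-y)-\sigma^2|\le s|d|$. Also, $2(1-s)$ is a probability density on $[0,1]$ with mean $1/3$. There are three cases.

*Case $z>0$.* Jensen's inequality gives $J\ge1/(\sigma^2+d/3)$. Both $d$ and $d-z^2/3$ are at least $\sigma z$, and multiplying these inequalities gives $d^2\ge z^2(\sigma^2+d/3)$. Hence $d\sqrt J\ge z$.

*Case $z\le0\le d$.* Here $d\sqrt J\ge0\ge z$.

*Case $d<0$.* Then $z<0$. With $v=1-|z|/(3\sigma)$, we have $0<|d|\le\sigma|z|v$, so $v\in(0,1)$. The number $\eta=|d|/\sigma^2$ satisfies $\eta\le3v(1-v)$, and thus $1-\eta\ge v^3+(1-v)^3\ge v^3$. Using $1/(1-s\eta)\le1+s\eta/(1-\eta)$, we obtain
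$$\sigma^2J\le\int_0^1\frac{2(1-s)}{1-s\eta}\,ds\le1+\frac{\eta}{3(1-\eta)}\le1+\frac{1-v}{v^2}\le\frac1{v^2}.$$
Therefore $d^2J\le z^2$, and again $d\sqrt J\ge z$.

The two steps together give $\mathbb P(X>K)\le\Phi(-z)=\delta$. $\square$
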